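# A Short Proof of Finite Termination for the Spectrum Search Algorithm in a Stochastic Fixed Charge Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Tsang and Shehadeh that their Spectrum Search Algorithm terminates. The setting is theirs: there are finitely many location decisions, the lower bounding function is positive, and each fixed-parameter problem is solved to a relative gap $\varepsilon\ge 0$. One concavity inequality replaces their induction on subdivided intervals. When the algorithm uses the recourse bound that they suggest, the same inequality shows that it selects only kinks of the upper bounding function. It then needs at most $4n$ iterations, where $n$ is the number of distinct decisions returned. We also give short termination proofs for the subroutines. For the decomposition subroutines, we assume a positive optimal value, a backtracking tolerance below $\min\{\varepsilon,1\}$, and either a Slater condition or bounded multipliers.

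*Keywords:* Facility location, distributionally robust optimization, parametric optimization, finite convergence

## 1. Introduction

In this paper, we revisit the convergence analysis of the Spectrum Search Algorithm of Tsang and Shehadeh (2025), hereafter TS. Their trade-off (TRO) model for the capacitated fixed charge facility location problem (CFLP) gives weight $1-\theta$ to an empirical expected cost and weight $\theta$ to a worst-case expected cost. The algorithm seeks a near-optimal decision for every $\theta\in[0,1]$. It encloses the optimal value function between two bounding functions and repeatedly solves the model where their relative difference is largest.

The central guarantee, Theorem 3 of TS, is that this process stops. Finiteness of the feasible set does not settle the matter, because the same decision could be returned at infinitely many parameters. TS first show that the upper bounding function eventually stops changing. They then distinguish selections at kinks from selections elsewhere, track how each selection divides the linear pieces between two subintervals, and finish by strong induction on the number of pieces.

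We keep their first step and replace the others with one observation. If the largest gap exceeds $\varepsilon$ and occurs inside a linear piece, then the line carrying that piece has a gap exceeding $\varepsilon$ on all of $[0,1]$. One point with a small gap therefore rules out the whole interior of a piece.

### 1.1. Contributions

Under the standing assumptions of Sections 3 and 4.1, we obtain the following results.

- We prove Theorem 3 of TS for every $\varepsilon\ge0$ and every finite upper estimate of the worst-case recourse (Theorem 1). The proof uses no induction and does not depend on which maximizer of the gap is selected.
- With the estimate suggested by TS, we show that the non-kink case of their proof never occurs. This gives a bound of $4n$ iterations, where $n$ is the number of distinct decisions returned (Corollary 1).
- We treat the subroutines as well, so that no result of TS is needed. Proposition 2 replaces their Lemmas 2 and 3, Proposition 4, and Theorem 2 with a two-paragraph argument. Our Theorem 2 recovers their Theorem 4 on decomposition algorithms. Given a positive optimal value, it needs only one of their two hypotheses, a Slater condition or bounded iterates.

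### 1.2. Structure of the Paper

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 analyzes the Spectrum Search Algorithm, and Section 5 treats the decomposition algorithms. Section 6 concludes. All proofs are in Appendix A.

## 2. Relevant Literature

Tracing the lower envelope of finitely many lines through an optimization oracle is a classical problem; see Nemesch et al. (2025) for a survey. Eisner and Severance (1976) and Aneja and Nair (1979) query intersections of known lines, and Bazgan et al. (2022) extend this method to approximate oracles. Rote (1992) analyzes sandwich approximations of convex functions under several selection rules, including a maximum error rule. Nemesch et al. (2026) give a Benson-type method that calls an approximate oracle at most once per vertex of an outer approximation. The vertex count in our Corollary 1 comes from this line of work.

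The parametric methods above query intersections by design and evaluate each line exactly. The Spectrum Search Algorithm may store inexact lines, and its selection rule does not explicitly restrict it to intersections. Lemma 1 supplies the missing link. It applies the elementary fact that an interior local minimum of a concave function is also a global maximum.

The closest work is TS, which contains the only earlier termination proof for this algorithm that we know. All numbering and comparisons refer to their preprint. We have not compared our proofs with those accompanying the 2026 journal version.

In Section 5, we use the compactness argument for cutting-plane methods (Kelley, 1960; Blankenship and Falk, 1976) and the backtracking argument of Tsang et al. (2023). The use of a Slater condition to bound multipliers is also standard; see, e.g., Xu et al. (2018).

## 3. Problem Setting

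Let $\mathcal O\subseteq\{0,1\}^{|I|}$ be the nonempty set of location decisions, with fixed costs $c\ge0$ and capacities $C_i$. The demand $d$ lies in a compact box $\mathcal S$. The recourse cost $Q(o,d)\ge0$ is the value of a transportation linear program with shortage penalties. By linear programming duality,

$$Q(o,d)=\max_{e\in E}\Big\{\sum_{i\in I}C_iv_i^eo_i+(w^e)^\top d\Big\},\tag{1}$$

where the finite set $E$ indexes the dual vertices.

Given the empirical distribution $\widehat{\mathbb P}_N$ and a nonempty ambiguity set $\mathcal F$ of distributions on $\mathcal S$, define

$$\varphi^{\rm SP}(o)=\mathbb E_{\widehat{\mathbb P}_N}[Q(o,d)],\qquad \varphi^{\rm DRO}(o)=\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[Q(o,d)].$$

The TRO-CFLP model is

$$\upsilon^\star(\theta)=\min_{o\in\mathcal O}F_o(\theta),\qquad F_o(\theta)=c^\top o+(1-\theta)\varphi^{\rm SP}(o)+\theta\varphi^{\rm DRO}(o).$$

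Fix $\varepsilon\ge0$. As in TS, a *solve* at $s\in[0,1]$ returns a decision $o$ and bounds $\underline\upsilon,\overline\upsilon$ such that

$$\underline\upsilon\le\upsilon^\star(s)\le F_o(s)\le\overline\upsilon,\qquad (1-\varepsilon)\overline\upsilon\le\underline\upsilon.\tag{2}$$

In Section 4, any method satisfying (2) may be used.

## 4. The Spectrum Search Algorithm

We recall the bounding functions (Section 4.1) and the subroutine that maximizes their relative difference (Section 4.2). We then state the algorithm and its termination theorem (Section 4.3).

### 4.1. Lower and Upper Bounding Functions

A solve at $s$ stores the point $(s,\underline\upsilon)$ and the line

$$a(\theta)=c^\top o+(1-\theta)\varphi^{\rm SP}(o)+\theta\psi,\qquad \varphi^{\rm DRO}(o)\le\psi<\infty.\tag{3}$$

If $o$ was returned in an earlier iteration, the algorithm takes $\psi=\varphi^{\rm DRO}(o)$, so that $a=F_o$. Otherwise, any $\psi$ satisfying (3) is allowed. For $s>0$, TS suggest

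$$\psi=\big[\overline\upsilon-c^\top o-(1-s)\varphi^{\rm SP}(o)\big]/s,\tag{4}$$

which gives $a(s)=\overline\upsilon$. All stored points and lines are retained, and the first two solves are at $0$ and $1$.

The upper bounding function $U$ is the minimum of the stored lines. A stored line $a$ is *active* at $\theta$ if $a(\theta)=U(\theta)$. A *kink* is a point of $(0,1)$ where the slope of $U$ changes.

The lower bounding function $L$ is the least concave majorant of the stored points, which TS compute by the method of Jarvis (1973). If $\widehat{\mathbb P}_N\in\mathcal F$, each point is first raised to the greatest height stored at or to the left of it. In either case, $L$ is affine between consecutive sampled parameters.

**Proposition 1.** *The function $L$ is concave, $L(s)\ge\underline\upsilon$ for every stored point $(s,\underline\upsilon)$, and $L\le\upsilon^\star\le U$.*

We assume throughout that $L>0$, as TS do in their Proposition 4. This is automatic when $\upsilon^\star>0$ and $\varepsilon<1$. We call $1-L(\theta)/U(\theta)$ the *gap* at $\theta$.

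### 4.2. The Maximum Relative Difference

Let $T$ be the closed interval between two consecutive sampled parameters, and let $q$ be the slope of $L$ on $T$. Let $U'_+(\theta)$ and $U'_-(\theta)$ be the least and greatest slopes of the lines active at $\theta$. Define

$$r_\pm(\theta)=U'_\pm(\theta)L(\theta)-qU(\theta).$$

**Algorithm 1 (TS).** For each interval $T$, initialize $[\theta_1,\theta_2]=T$ and find a candidate as follows.

1. If $r_+(\theta_1)\le0$, accept $\theta_1$. If $r_-(\theta_2)\ge0$, accept $\theta_2$. If neither test holds, go to step 2.
2. Let $t$ be the parameter where the right tangent of $U$ at $\theta_1$ meets the left tangent at $\theta_2$.
   - If $r_+(t)\le0\le r_-(t)$, accept $t$.
   - If $r_+(t)>0$, set $\theta_1\leftarrow t$ and repeat step 2.
   - If $r_-(t)<0$, set $\theta_2\leftarrow t$ and repeat step 2.

Return an accepted candidate with the largest gap.

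**Proposition 2** (Theorem 2 of TS). *Algorithm 1 terminates and returns a maximizer of the gap on $[0,1]$.*

### 4.3. Steps and Convergence of the Algorithm

**Algorithm 2 (the Spectrum Search Algorithm of TS).**

1. In the first iteration, solve at $0$ and $1$. In each later iteration, solve at the parameter last selected.
2. Store the resulting points and lines, and update $L$ and $U$.
3. Use Algorithm 1 to find the maximum gap $r$ and a maximizer $t$.
4. If $r\le\varepsilon$, stop and return the decisions found. Otherwise, *select* $t$ and go to step 1.

The analysis rests on the following lemma.

**Lemma 1.** *Suppose that an iteration selects a point $t\in(0,1)$ that is not a kink of $U$, and let $a$ be the line active at $t$. Then, in that iteration, $L<(1-\varepsilon)a$ on all of $[0,1]$.*

**Theorem 1** (Theorem 3 of TS). *For every $\varepsilon\ge0$, Algorithm 2 stops after finitely many iterations. For each $\theta\in[0,1]$, one of the returned decisions $o$ satisfies $(1-\varepsilon)F_o(\theta)\le\upsilon^\star(\theta)$. If $\varepsilon=0$, the final bounding functions both equal $\upsilon^\star$.*

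With the estimate (4), each line $a$ satisfies $L\ge(1-\varepsilon)a$ at the parameter where it was generated. Lemma 1 then excludes non-kink selections altogether.

**Corollary 1.** *Suppose that, in each solve at $s>0$, the value $\psi$ is exact or is given by (4). Then every selected parameter is a kink of the current $U$, and none is selected twice. If $n$ distinct decisions are returned, Algorithm 2 performs at most $4n$ iterations.*

## 5. Decomposition Algorithms

TS solve the model for fixed $\theta$ by hybrid column-and-constraint generation (hC&CG). They analyze it together with its primal and dual versions (pC&CG and dC&CG) and Benders decomposition (BD). This section is independent of Section 4.

### 5.1. The Algorithms

Let $\mathcal F$ consist of the distributions on $\mathcal S$ with $\mathbb E[f(d)]=\mu$ and $\mathbb E[g(d)]\le\sigma$, where $f$ and $g$ are continuous vector functions. Write $\phi=(f,g)$ and $m=(\mu,\sigma)$. For multipliers $z=(\rho,\gamma)$ with $\gamma\ge0$, define

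$$H(o,z,d)=Q(o,d)-z^\top\phi(d).$$

The master problem minimizes $A+\theta(m^\top z+\delta)$ over $o$, $z$, $\delta$, and feasible recourse decisions for the samples. Here $A\ge0$ is the fixed cost plus $1-\theta$ times the average cost of those recourse decisions. The master also contains the accumulated cuts and requires its objective to be at least a floor $\lambda$.

**Algorithm 3 (TS, with the indexing of Tsang et al., 2023).** Fix $\widetilde\varepsilon>0$, $\alpha\in(0,1)$, and tolerances $\eta_h\in(0,1)$ for $h\ge0$. Initialize $h=1$, $p=0$, $\ell_0=\lambda=0$, and $\bar u=\infty$. Repeat the following steps.

1. Find a feasible master solution with components $(o,z,\delta)$ and objective value $u_h$, and a lower bound $\ell_h\ge\lambda$ on the master value with $(1-\eta_h)u_h\le\ell_h$. If $\ell_h>\lambda$, set $p\leftarrow h$. Set $\lambda\leftarrow u_h$.
2. Find $\bar d\in\mathcal S$ maximizing $H(o,z,\cdot)$, and $\bar e$ attaining (1) at $(o,\bar d)$. Set
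$$\bar u\leftarrow\min\{\bar u,\ u_h+\theta(H(o,z,\bar d)-\delta)\}.$$
3. If $\ell_p>(1-\varepsilon)\bar u$, stop. Otherwise, take one of two actions.
   - *Exploitation.* If $u_h>(1-\widetilde\varepsilon)\bar u$, set $h\leftarrow p$, $\lambda\leftarrow\ell_p$, and $\eta_j\leftarrow\alpha\eta_j$ for all $j\ge p$.
   - *Exploration.* Otherwise, add the cuts for $(\bar d,\bar e)$ and set $h\leftarrow h+1$.

BD adds the cut

$$\delta\ge\sum_{i\in I}C_iv_i^{\bar e}o_i+(w^{\bar e})^\top\bar d-z^\top\phi(\bar d).\tag{5}$$

The pC&CG cut maximizes the right-hand side over the dual vertex, the dC&CG cut maximizes it over the demand, and hC&CG adds both. Thus all four methods enforce (5).

### 5.2. Convergence Analysis

The Slater condition is

$$(1,m)\in\operatorname{int}\Big\{\Big(\nu(\mathcal S),\ \int f\,d\nu,\ \int g\,d\nu+y\Big):\ \nu\ge0\text{ a finite measure on }\mathcal S,\ y\ge0\Big\}.\tag{6}$$

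After centering $f$ and $g$ at $\mu$ and $\sigma$, this is condition (18) of TS.

**Theorem 2.** *Let $\upsilon^\star(\theta)>0$ and $0<\widetilde\varepsilon<\min\{\varepsilon,1\}$. Suppose that the multipliers $z$ found in step 1 are bounded, or that (6) holds. Then hC&CG, pC&CG, dC&CG, and BD stop after finitely many iterations.*

Theorem 4 of TS assumes both the Slater condition and compactness of the master solutions, together with $\widetilde\varepsilon<\varepsilon/(1+\varepsilon)$. Its proof also uses $\upsilon^\star(\theta)>0$. We apply compactness to the demand scenarios, which removes their volume estimate and their four Lipschitz verifications.

## 6. Conclusion

The Spectrum Search Algorithm terminates because its upper bounding function eventually stops changing, after which each kink and each open linear piece receives at most one solve. With the estimate (4), only kinks are ever selected, and the number of iterations is linear in the number of decisions returned. The proof uses only a finite feasible set, objectives affine in $\theta$, positive lower bounds, and solves satisfying (2). It therefore applies to other TRO models with these properties. We have not determined the best constant in Corollary 1.

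## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Proposition 1

The first two assertions hold by the definition of $L$. Each stored line satisfies $a\ge F_o\ge\upsilon^\star$ for its decision $o$, so $U\ge\upsilon^\star$.

As a minimum of affine functions, $\upsilon^\star$ is concave. By (2), it majorizes the stored points. If $\widehat{\mathbb P}_N\in\mathcal F$, every $F_o$ is nondecreasing. Then $\upsilon^\star$ is nondecreasing and majorizes the raised points too. Hence $L\le\upsilon^\star$. □

### Appendix A.2. Proof of Proposition 2

Fix $T$. For a stored line $a$, the quantity $D(a)=a'L-qa$ is constant on $T$, and $(a/L)'=D(a)/L^2$. Since $L>0$, the numbers $r_+(t)$ and $r_-(t)$ are the least and greatest values of $D$ among the lines active at $t$. If $r_+(t)\le0$, some line $a$ active at $t$ therefore has $a/L$ nonincreasing, and

$$\frac{U(\theta)}{L(\theta)}\le\frac{a(\theta)}{L(\theta)}\le\frac{a(t)}{L(t)}=\frac{U(t)}{L(t)}\qquad\text{for }\theta\in T,\ \theta\ge t.$$

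Likewise, $r_-(t)\ge0$ gives this inequality for $\theta\le t$. Every accepted point thus maximizes $U/L$, and hence the gap, on $T$.

In step 2, the two tangents $a_1,a_2$ are stored lines with $D(a_1)=r_+(\theta_1)>0>r_-(\theta_2)=D(a_2)$. The function $(a_1-a_2)/L$ is strictly increasing, nonpositive at $\theta_1$, and nonnegative at $\theta_2$. So the tangents meet at a unique $t\in[\theta_1,\theta_2]$. If either is active at $t$, both are, and $t$ is accepted. A rejected $t$ therefore lies in $(\theta_1,\theta_2)$ and becomes an endpoint. Each repetition thus removes from $(\theta_1,\theta_2)$ one of the finitely many crossing points of distinct stored lines, so the loop ends. □

### Appendix A.3. Proof of Lemma 1

Let $r>\varepsilon$ be the maximum gap. The concave function $G=L-(1-r)a$ vanishes at $t$. It is nonnegative near $t$, where $a=U$. Given $s\ne t$, write $t=\beta s+(1-\beta)s'$ with $s'$ near $t$ and $0<\beta<1$. Then

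$$0=G(t)\ge\beta G(s)+(1-\beta)G(s')\ge\beta G(s).$$

Since $a>0$, we obtain $L\le(1-r)a<(1-\varepsilon)a$ on $[0,1]$. □

### Appendix A.4. Proof of Theorem 1

The gap is always below $1$, so the algorithm stops at once if $\varepsilon\ge1$. Let $\varepsilon<1$, and suppose that it never stops.

The set $\mathcal O$ is finite. After the iteration in which a decision $o$ first appears, the only line stored for it is $F_o$. Hence, from some iteration on, no new decision and no new line appears. From then on $U$ is fixed, and $U\le F_o$ for each decision $o$ that a solve returns.

Consider a solve at $s$ in this final phase. By (2) and Proposition 1, in that iteration and every later one,

$$L(s)\ge\underline\upsilon\ge(1-\varepsilon)F_o(s)\ge(1-\varepsilon)U(s).\tag{7}$$

So $s$ is never selected again. If $s$ lies inside a linear piece of $U$, then (7) and Lemma 1 show that no interior point of that piece is selected again. The final phase thus contains at most one solve in each open piece, at each kink, and at each of $0$ and $1$. These finitely many sets cover $[0,1]$, a contradiction.

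At termination, fix $\theta$ and let $o$ be the decision of a line active at $\theta$. For $\varepsilon<1$,

$$(1-\varepsilon)F_o(\theta)\le(1-\varepsilon)U(\theta)\le L(\theta)\le\upsilon^\star(\theta)\le U(\theta).$$

This gives the remaining assertions. For $\varepsilon\ge1$, the required inequality is trivial. □

### Appendix A.5. Proof of Corollary 1

We may assume $\varepsilon<1$. The line $a$ stored at $s$ satisfies $a(s)\le\overline\upsilon$. Indeed, $a(s)=\overline\upsilon$ under (4), while $a(s)=F_o(s)$ if $\psi$ is exact or $s=0$. From that solve on,

$$L(s)\ge(1-\varepsilon)a(s)\ge(1-\varepsilon)U(s).$$

Hence no sampled parameter is selected later, including $0$ and $1$. The first inequality also shows that no stored line satisfies the conclusion of Lemma 1. Every selected parameter is therefore a kink.

At most $n$ distinct exact lines are stored. There are at most $n+1$ other lines, allowing for the two initial solves to return the same decision. Insert these lines in order. The first creates no kink, and the second creates at most one. Each later line $a$ creates at most two, because it changes $U$ only on $\{U-a>0\}$, which is an interval by concavity. So at most $1+2(2n-1)=4n-1$ points are ever kinks. Each iteration after the first uses a different one. □

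### Appendix A.6. Proof of Theorem 2

For $\mathbb P\in\mathcal F$, we have $\mathbb E_{\mathbb P}[Q(o,d)]\le m^\top z+\max_dH(o,z,d)$. Hence $\bar u\ge\upsilon^\star(\theta)$ at all times.

*Step 1: There are finitely many explorations.* Suppose otherwise. Since $\mathcal O$ is finite and $\mathcal S$ is compact, there is a subsequence of explorations with the same decision $o$ and convergent scenarios $d_k$. Let $(z_k,\delta_k)$ be the corresponding master variables. The exploration test and step 2 give

$$0<\widetilde\varepsilon\,\upsilon^\star(\theta)\le\bar u-u_h\le\theta\big(H(o,z_k,d_k)-\delta_k\big).\tag{8}$$

The cut (5) generated at $(o,d_{k-1})$ gives $\delta_k\ge H(o,z_k,d_{k-1})$. By continuity of $Q(o,\cdot)$ and $\phi$, there are $\tau_k\to0$ such that

$$H(o,z_k,d_k)-\delta_k\le\tau_k(1+\|z_k\|),\tag{9}$$

where the norm is Euclidean. By (8) and (9), we have $\theta>0$ and $\|z_k\|\to\infty$. This is a contradiction if the multipliers are bounded.

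Suppose instead that (6) holds. For some $\kappa>0$, the set in (6) contains $(1,m-\kappa z_k/\|z_k\|)$ whenever $z_k\ne0$. Since $\gamma_k\ge0$, the associated probability measure $\nu$ satisfies

$$\int z_k^\top\phi\,d\nu\le m^\top z_k-\kappa\|z_k\|.$$

Because $Q\ge0$ and $d_k$ maximizes $H(o,z_k,\cdot)$, it follows that $\kappa\|z_k\|\le m^\top z_k+H(o,z_k,d_k)$. Let $B$ be the value of $\bar u$ after the first iteration. By $A\ge0$ and (8), we have $\theta(m^\top z_k+\delta_k)\le u_h\le\bar u\le B$. Combining these bounds with (9) gives

$$\kappa\|z_k\|\le B/\theta+\tau_k(1+\|z_k\|),$$

which contradicts $\|z_k\|\to\infty$.

*Step 2: The algorithm cannot exploit forever.* By Step 1, an infinite run eventually consists only of exploitations. After the first of these, $h=p$ stays fixed and $\eta_p\to0$. Each further exploitation satisfies

$$\ell_p\ge(1-\eta_p)u_p>(1-\eta_p)(1-\widetilde\varepsilon)\bar u.$$

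Since $\widetilde\varepsilon<\varepsilon$, the right-hand side eventually exceeds $(1-\varepsilon)\bar u$. The stopping test then holds, a contradiction. □
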